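# Incremental Observer Abstraction with Arbitrary Shared Unobservable Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental method is presented for generating reduced observers of finite modular systems with shared unobservable events. The existing theorem for this setting excludes future nondeterministic choices and forbids merging states that touch a shared unobservable transition. A small example shows that it fails even under these restrictions. Here the theorem is repaired and both restrictions are removed. Observable transitions are tagged, and a polynomial-time abstraction merges whole clusters of states that an intruder may confuse. The result is visibly bisimilar to the monolithic observer, for both current-state opacity and anonymity. For current-state opacity it is then determined how far tagged systems can be abstracted. A necessary and sufficient condition is given for a replacement to preserve, in every environment, the visible events together with the instants at which the secret is disclosed. Deciding this condition is 2-EXPSPACE-complete, and a smallest such replacement is computable. If instead visible bisimilarity of the observers, or only the opacity verdict, is to be preserved in every environment, the validity of a replacement is undecidable.

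## 1 Introduction

A system is current-state opaque if an intruder, who knows the model and sees some of the events, can never be certain that the present state is secret (Saboori and Hadjicostis 2007). It is current-state anonymous if the intruder can never identify the present state (Wu et al. 2014). Both properties can be read from the observer of the system. For modular systems this observer is usually too large to build, and reductions must be made subsystem by subsystem.

**Modular opacity verification.** Masopust and Yin (2019) show that modular opacity is EXPSPACE-complete in general, and PSPACE-complete when all shared events are observable. In the latter case local observers can be synchronized, and incremental abstraction applies (Graf et al. 1996; Flordal and Malik 2009; Malik et al. 2023). Methods based on local observers are developed by Mohajerani and Lafortune (2020) and Lennartson et al. (2022).

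**Shared unobservable events.** The closest earlier result is Theorem 1 of Noori-Hosseini et al. (2018), where partial observer generation alternates with visible bisimulation abstraction. It assumes that no subsystem has a future nondeterministic choice, and it protects from merging every state at either end of a shared unobservable transition. We are not aware of later work that removes these assumptions. The alternating scheme is retained here, but the abstraction is new.

**Refinement and secrecy.** The principle that a refinement must not increase the knowledge of an intruder appears in Alur et al. (2006), Morgan (2009) and Baumann et al. (2021). Defining an abstraction by its effect in all environments follows the treatment of conflict equivalence by Malik et al. (2004). The two ideas are combined below for automata whose hidden events remain visible to the intruder.

**Main contributions.** All systems are finite, and observable transitions may carry tags (Section 2). The contributions are:

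1. A counterexample to the earlier theorem, and an incremental theorem without its restrictions, for both opacity and anonymity (Theorem 1). The abstraction step takes polynomial time. Where the earlier assumptions hold, this step never leaves more states than the earlier one, and on some systems the largest intermediate model is exponentially smaller.
2. For opacity, an exact characterization of the replacements that preserve visible events and disclosure instants in every environment (Theorem 2), together with its 2-EXPSPACE-completeness (Theorem 3).
3. For opacity, undecidability of the corresponding questions for visible bisimilarity and for the opacity verdict alone (Theorem 4).

Section 2 fixes the notation and Section 3 states the problem. The incremental theorem is proved in Section 4. Section 5 treats the exact condition, Section 6 the undecidable cases, and Section 7 concludes.

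## 2 Preliminaries

Every event is either observable or unobservable. A *transition system* $G=\langle X,\Sigma,T,I,X_N\rangle$ has a finite state set $X$, a finite alphabet $\Sigma=\Sigma^o\,\dot\cup\,\Sigma^{uo}$, a finite set $T$ of transitions, a nonempty set $I$ of initial states, and a set $X_N$ of states with label $N$.

**Letters and tags.** An *unobservable transition* is labeled by $\varepsilon$ or by an event in $\Sigma^{uo}$. Every other transition is labeled by a *letter* $(a,t)$, where $a\in\Sigma^o\cup\{\tau\}$ and $t$ is a *tag*. The intruder sees the whole letter, but synchronization uses only $a$. An *ordinary* system has no $\tau$ and only one tag. Tags play a role similar to the renamings of Mohajerani et al. (2014).

**Synchronous composition.** In $G_1\parallel G_2$, shared events are executed jointly. All other events, as well as $\varepsilon$ and $\tau$, are executed by one subsystem. A joint letter gets the tag $(t_1,t_2)$, and other letters get $(t_1,-)$ or $(-,t_2)$. Composition is associative and commutative up to renaming of states and tags.

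**State labels.** One of two conventions is used.

- For *current-state opacity* (CSO), the states with label $N$ are the secret states. A pair of states has label $N$ if at least one component has it. A nonempty set has label $N$ if all its members have it.
- For *current-state anonymity* (CSA), all states of the given subsystems have label $N$. A pair has label $N$ if both components have it. A set has label $N$ if it is a singleton whose member has it.

**Hiding and observers.** For $H\subseteq\Sigma^o$, the system $G^H$ has $H$ removed from its alphabet, and each letter $(a,t)$ with $a\in H\cup\{\tau\}$ is replaced by $(\tau,(a,t))$. Distinct letters thus remain distinct. For $E\subseteq\Sigma^{uo}$, the system $G_E$ has $E$ removed from its alphabet and replaced by $\varepsilon$ on the transitions.

The *partial observer* $\mathcal O_E(G)$ is the subset construction of $G_E$, restricted to reachable nonempty sets. Its input symbols are the letters and the remaining unobservable events. The *observer* is $\mathcal O(G)=\mathcal O_{\Sigma^{uo}}(G)$. Note that $\mathcal O(G^H)=\mathcal O(G)^H$ and $\mathcal O(G_E)=\mathcal O(G)$.

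The *observation* of a path is its sequence of letters. The *estimate* of an observation is the set of end states of the paths from $I$ with that observation, and the observation is *feasible* if this set is nonempty. The states of $\mathcal O(G)$ are the nonempty estimates. The system is opaque (anonymous) if none of them has label $N$.

**Visible bisimulation.** Tags are ignored in this definition. A symmetric relation is a *visible bisimulation* if related states $x,y$ have the same label, and for each $x\xrightarrow{a}x'$ one of the following holds:

- $a=\tau$ and $x'$ is related to $y$;
- there is a path $y=y_0\xrightarrow{\tau}\cdots\xrightarrow{\tau}y_m\xrightarrow{a}y'$, $m\ge0$, with every $y_i$ related to $x$ and $y'$ related to $x'$.

The largest such relation is written $\sim$, and $G\sim G'$ means that the unique initial states are related. This is branching bisimilarity with state labels (van Glabbeek and Weijland 1996; Lennartson and Noori-Hosseini 2018). It is an equivalence preserved by hiding and renaming. A system is equivalent to its quotient, which is computable in polynomial time (Groote and Vaandrager 1990). The states on a $\tau$-cycle with constant label are equivalent.

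## 3 Problem statement

### 3.1 Incremental observer generation

Consider $G_1\parallel G_2$. Let $E_i$ be the unobservable events local to $G_i$, and $E_{12}$ the shared ones. Divide a set $H$ of observable events into $H_1,H_2,H_{12}$ in the same way. The aim is an abstraction $\mathcal A$ for which

$$
\mathcal O(G_1\parallel G_2)^H\sim
\mathcal A\Big(\mathcal O_{E_{12}}\big(\mathcal A(\mathcal O_{E_1}(G_1)^{H_1})\parallel \mathcal A(\mathcal O_{E_2}(G_2)^{H_2})\big)^{H_{12}}\Big).\tag{1}
$$

Noori-Hosseini et al. (2018, Theorem 1) state (1) without tags, with $\mathcal A$ the visible bisimulation quotient, under two assumptions:

- Every source or target state (STS) of a remaining unobservable transition has a unique state label.
- No subsystem has a *future nondeterministic choice* (FNC). An FNC consists of two paths from one state that end in different states, each made of other unobservable events followed by the same event $a$.

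These assumptions are not sufficient.

**Example 1.** Let $u$ be unobservable and $H=H_1=\{g,h\}$. The system $G_1$ has transitions $0\xrightarrow{u}1$, $0\xrightarrow{h}2$ and $1\xrightarrow{h}2$. In $G_1'$ the last one is replaced by $1\xrightarrow{g}2$. Both have alphabet $\{u,g,h\}$ and no secret state. The system $G_2$ has alphabet $\{u\}$, the transition $0\xrightarrow{u}1$, and secret state $1$. All initial states are $0$, and no subsystem has an FNC.

The estimates of $G_1\parallel G_2$ are $\{(0,0),(1,1)\}$ and $\{(2,0),(2,1)\}$, so this system is opaque. In $G_1'\parallel G_2$, the event $g$ gives the estimate $\{(2,1)\}$, which has label $N$. The left side of (1) therefore differs in the two cases. Hiding without tags makes $G_1$ and $G_1'$ identical, including their STS labels. Hence the right side is the same in both cases, however $\tau$ is treated in later observer generation. ∎

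The earlier proof needs $G_1\parallel G_2$ to be free of FNCs, and this property is not inherited from the subsystems. Tags retain the missing information. They must then be reduced along with the states, which is the task of the abstraction.

### 3.2 Replacement of subsystems

As in Noori-Hosseini et al. (2018), add a self-loop with a new symbol $w$ at every state of $\mathcal O(G)$ with label $N$. The language of the result, with tags and $\tau$ erased, is here called the *disclosure language* $\mathcal D(G)$. It records the visible events and the instants at which the secret is revealed.

**Definition 1 (Replacement equivalences).** For $G$ and $G'$ with the same alphabet $\Sigma$, write

- $G\simeq_v G'$ if $\mathcal O(G\parallel C)\sim\mathcal O(G'\parallel C)$ for every system $C$;
- $G\simeq_d G'$ if $\mathcal D(G\parallel C)=\mathcal D(G'\parallel C)$ for every system $C$;
- $G\simeq_o G'$ if, for every system $C$, $G\parallel C$ is opaque exactly when $G'\parallel C$ is. ∎

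Each relation implies the next. Adding self-loops to $C$ for the events of $\Sigma$ missing from its alphabet changes only tags. It may therefore be assumed that the alphabet of $C$ contains $\Sigma$.

## 4 Observer abstraction with arbitrary shared unobservable events

### 4.1 Incremental replacement

The first lemma allows subsystems to be replaced at any stage. Part (ii) is a version of Lemmas 1 and 2 in Noori-Hosseini et al. (2018).

**Lemma 1 (Congruence).** Let $\simeq$ be $\simeq_v$ or $\simeq_d$.

(i) If $G\simeq G'$, then $G\parallel F\simeq G'\parallel F$, $G^H\simeq G'^H$ and $G_E\simeq G'_E$.

(ii) $\mathcal O_E(G)\simeq_v G_E$.

*Proof:* (i) The first claim follows from associativity. Given $C$, let $\tilde C$ be $C$ with its events in $H$ renamed to fresh observable events. Then $\mathcal O(G^H\parallel C)$ arises from $\mathcal O(G\parallel\tilde C)$ by hiding $H$ and renaming back. These operations preserve both $\sim$ and equality of disclosure languages. For $E$, use fresh unobservable events, which gives $\mathcal O(G_E\parallel C)=\mathcal O(G\parallel\tilde C)$.

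(ii) Fix an observation, with estimate $Y$ in $G_E\parallel C$ and $\mathcal Y$ in $\mathcal O_E(G)\parallel C$. Subset construction preserves the set of states reached by each string of letters and remaining events. Taking the union over the strings with the given observation yields
$$Y=\bigcup_{(A,c)\in\mathcal Y}A\times\{c\}.$$
Every $A$ is nonempty, so $Y$ is empty exactly when $\mathcal Y$ is.

For CSO, both sets have label $N$ exactly when, for each $(A,c)\in\mathcal Y$, either $c$ or all members of $A$ have it. For CSA, both have it exactly when $\mathcal Y=\{(\{x\},c)\}$ and both $x$ and $c$ have it. Relating the estimates of equal observations is thus a bisimulation. ∎

### 4.2 Cluster abstraction

Consider only the reachable states of $G$. Two states are *confusable* if some estimate contains both. The connected components of this relation are called *clusters*. Every estimate, and every unobservable transition, lies within one cluster. The intruder therefore always knows the current cluster, and the idea is to apply visible bisimulation to clusters instead of states.

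**Definition 2 (Cluster abstraction).** Number the states of each cluster $Q$ as $Q[1],\dots,Q[|Q|]$, in any order. The *type* of $Q$ consists of $|Q|$, the numbers of its states with label $N$, and its unobservable transitions written in terms of these numbers.

The *skeleton* $S$ has the clusters as vertices, and the cluster $Q_0$ containing $I$ is initial. For each letter $(a,t)$ and clusters $Q,Q'$, it has an edge $Q\xrightarrow{(a,\rho)}Q'$ whenever the relation
$$\rho=\{(i,j)\mid Q[i]\xrightarrow{(a,t)}Q'[j]\}$$
is nonempty. The edge is *silent* if $a=\tau$, the clusters have the same type, and $\rho$ is the identity on $\{1,\dots,|Q|\}$.

Let $S/{\sim}$ be the visible bisimulation quotient of $S$. Here the types are the state labels, silent edges count as $\tau$, and the labels $(a,\rho)$ of all other edges count as visible events.

For $S'\in\{S,S/{\sim}\}$, the *unfolding* $\mathcal U(S')$ has alphabet $\Sigma$ and states $(Q,i)$, where $Q$ is a vertex of $S'$. The range of $i$, the labels and the unobservable transitions are given by the type of $Q$. Each edge $e=(Q\xrightarrow{(a,\rho)}Q')$ gives the transitions
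$$(Q,i)\xrightarrow{(a,e)}(Q',j),\qquad (i,j)\in\rho .$$
The initial states lie over the initial vertex and have the numbers of $I$ in $Q_0$. Finally,
$$\mathcal A(G)=\mathcal U(S/{\sim}).$$ ∎

**Lemma 2 (Abstraction before observer generation).** For every $G$, it holds that $\mathcal A(G)\simeq_v G$. The system $\mathcal A(G)$ has at most as many states as $G$ and is computable in polynomial time.

*Proof:* The confusable pairs are the reachable states of two copies of $G$ synchronized on letters only, as in the twin construction of Jiang et al. (2001). The skeleton has no more edges than $G$ has transitions, and a block of $S/{\sim}$ unfolds to as many states as each of its clusters. This proves the last two claims.

Fix $C$, with state set $X_C$. In $\mathcal U(S')\parallel C$, each tag of the unfolding names the target vertex. An estimate can therefore be written $(Q,Z)$, where $Z\subseteq\{1,\dots,|Q|\}\times X_C$ is nonempty and closed under unobservable transitions. Its label depends only on $Z$ and the type of $Q$. Its transitions are of two kinds, each present exactly when $Z_1\ne\varnothing$.

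(a) A letter of $C$ alone leads to $(Q,Z_1)$. The set $Z_1$ depends only on $Z$, that letter and the type of $Q$.

(b) An edge $Q\xrightarrow{(a,\rho)}Q_1$, joined by a letter of $C$ if $a$ is shared, leads to $(Q_1,Z_1)$. The set $Z_1$ is obtained by applying $\rho$ and the letter of $C$, and then closing under unobservable transitions. It depends only on $Z$, $(a,\rho)$, that letter and the type of $Q_1$. For a silent edge, $Z_1=Z$.

An observation of $G\parallel C$ determines the observation of $G$. Each estimate of $G\parallel C$ thus projects into one cluster and also has the form $(Q,Z)$. A letter $\ell$ of $G$ takes it into a single cluster $Q_1$, so $\ell$ acts as the edge that it induces from $Q$ to $Q_1$. Conversely, if an edge induced by $\ell$ gives $Z_1\neq\varnothing$, then the $\ell$-successor meets $Q_1$, and hence equals $(Q_1,Z_1)$. Consequently $\mathcal O(G\parallel C)$ and $\mathcal O(\mathcal U(S)\parallel C)$ coincide when tags are ignored.

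Now relate $(Q,Z)$ over $S$ to $(B,Z)$ over $S/{\sim}$ whenever $Q\sim B$. Related pairs have the same label, and the initial estimates are related. A transition of kind (a) is matched directly, since $Q$ and $B$ have the same type.

Consider a transition of kind (b). If the edge is silent and $Q_1\sim B$, the target $(Q_1,Z)$ is related to $(B,Z)$. Otherwise there is a silent path $B=B_0,\dots,B_m$ with all $B_i\sim Q$, followed by an edge $B_m\xrightarrow{(a,\rho)}B'$ with $B'\sim Q_1$. By (b), it lifts to
$$(B_0,Z)\xrightarrow{\tau}\cdots\xrightarrow{\tau}(B_m,Z)\xrightarrow{a}(B',Z_1).$$
The other direction is symmetric, so the relation is a visible bisimulation. ∎

The next proposition compares one abstraction step with the earlier one.

**Proposition 1 (Comparison with STS labeling).** Let $G$ be deterministic, and let it have no FNC before hiding. Then $\mathcal A(G)$ has at most as many states as the visible bisimulation quotient of $G$ with unique STS labels.

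*Proof:* Without FNCs, induction on the observation shows that every estimate is the set of states unobservably reachable from one state. A state that is not an STS therefore forms a cluster by itself.

Let $\approx$ be the visible bisimilarity with unique STS labels, which merges only such states. Relate the clusters $\{x\}$ and $\{y\}$ when $x\approx y$, and relate every other cluster to itself. A $\tau$-path inside one class of $\approx$ gives a silent path in $S$. Two transitions $x\xrightarrow{a}x'$ and $y\xrightarrow{a}y'$ between non-STS states, with $x\approx y$ and $x'\approx y'$, give edges with the same label and types. The same is true if $x'$ is an STS, because then $x'=y'$.

The relation is thus a visible bisimulation of $S$. Hence $\mathcal A(G)$ needs at most one state for each STS and one for each other class of $\approx$. ∎

### 4.3 Combined incremental observer generation and abstraction

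Let $G=G_1\parallel\cdots\parallel G_n$, and let $H$ be a set of observable events. For $\Omega\subseteq\{1,\dots,n\}$, let $E_\Omega$ contain the unobservable events of $G$ that occur only in subsystems with index in $\Omega$. Let $H_\Omega$ contain the events of $H$ with the same property.

Starting from singletons, disjoint index sets are merged two at a time, in any order. Put $F_{\{i\}}=G_i$ and $F_{\Omega_1\cup\Omega_2}=R_{\Omega_1}\parallel R_{\Omega_2}$, where

$$R_\Omega=\mathcal A\big(\mathcal O_{E_\Omega}(F_\Omega)^{H_\Omega}\big).\tag{2}$$

Events that have already been removed are ignored in (2).

**Theorem 1 (Unrestricted incremental observer abstraction).** Let $G_1,\dots,G_n$ be arbitrary finite, possibly nondeterministic, transition systems with CSO or CSA labels. For every $H$ and every merging order,
$$R_\Omega\simeq_v\big((\parallel_{i\in\Omega}G_i)_{E_\Omega}\big)^{H_\Omega}\tag{3}$$
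holds at each stage, and the final system $R$ satisfies
$$R\sim\mathcal O(G)^H.$$
In particular, (1) holds for the cluster abstraction, with no FNC assumption and no STS labels.

*Proof:* Lemmas 1 and 2 give $R_\Omega\simeq_v((F_\Omega)_{E_\Omega})^{H_\Omega}$, which is (3) for singletons.

Let $\Omega=\Omega_1\cup\Omega_2$. By induction and Lemma 1(i), the two factors of $F_\Omega$ may be replaced by their right sides in (3). The events removed in one factor do not occur in the other, so their removal commutes with composition. This proves (3) for $\Omega$.

At the last stage, choose $C$ with one state, an empty alphabet and the label that is neutral for composition. Then $\mathcal O(R)\sim\mathcal O(G)^H$. The last abstraction is applied to a deterministic system without unobservable transitions, so all its clusters are singletons. Since every edge has its own tag, $R$ is deterministic and equals its own observer. ∎

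**Example 2.** Let $G_i$ have the states $(k,b)\in\mathbb Z_m\times\{0,1\}$, where $(0,0)$ is initial and the states with $b=1$ are secret. A shared unobservable event $f$ gives $(k,0)\xrightarrow{f}(k,1)$. Local observable events, all to be hidden, give $(k,b)\xrightarrow{h_{i,k}}(k+1,b)$.

Every state is an STS until the last subsystem is added. Under STS labeling nothing is merged before that, and the last composition has $2m^n$ states. The clusters of $G_i$ are $\{(k,0),(k,1)\}$. When these are numbered by $b$, all edges are silent. Hence every $R_\Omega$ has at most two states, and no system in (2) has more than $2m$ reachable states. ∎

## 5 The coarsest abstraction preserving disclosures

From now on only CSO is considered. The cluster abstraction is sound, but it need not be minimal. This section identifies all replacements that preserve disclosure languages.

### 5.1 A necessary and sufficient condition

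A hidden letter can inform the intruder through its order relative to observable events of the environment. Such events are represented by a new observable event $\#$, called a *tick*. Let $G^\#$ be $G$ with a tick self-loop at every state.

The *trace* of a path is its sequence of events, observable or not, with tags, $\tau$ and $\varepsilon$ omitted. For an observation $y$ of $G^\#$, let $K_G(y)$ be the set of traces of the paths from $I$ with observation $y$. Let $M_G(y)$ be the corresponding set for the paths that end in a non-secret state. Both languages are regular.

**Definition 3 (Covering).** Let $G$ and $G'$ have the same alphabet. Consider $y=y_1\#\cdots y_k\#$, $k\geq1$, where each $y_j$ is empty or a letter of $G$, and a trace $\sigma\in K_G(y)$ that ends in a tick. The system $G'$ *covers* $G$ if for all such $y$ and $\sigma$ there is
$$z=z_1z_1'\#\cdots z_kz_k'\#,$$
where each $z_j$ is a string of letters of $G'$ and each $z_j'$ a string of its $\tau$ letters, such that
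$$\sigma\in K_{G'}(z)\quad\text{and}\quad M_{G'}(z^j)\subseteq M_G(y^j),\qquad j=1,\dots,k.\tag{4}$$
Here $y^j$ and $z^j$ are the prefixes that end with $y_j$ and $z_j$. ∎

Thus $G'$ must be able to execute $\sigma$ while leaving the intruder no additional non-secret explanations.

**Theorem 2 (Exact replacement condition).** The inclusion $\mathcal D(G\parallel C)\subseteq\mathcal D(G'\parallel C)$ holds for all $C$ if and only if $G'$ covers $G$. Hence $G\simeq_dG'$ if and only if each covers the other. It is enough to consider ordinary deterministic environments $C$.

*Proof:* ($\Leftarrow$) Let the alphabet of $C$ contain $\Sigma$. Add a self-loop with a fresh $\tau$ letter $\iota$ at every state of $C$. This changes neither estimates nor disclosure languages.

Define the trace of a path of $C$ by keeping the events in $\Sigma$, writing $\#$ for every other letter, and deleting the rest. Define $K_C$ and $M_C$ accordingly. The paths of $G\parallel C$ are exactly the interleavings of a path of $G^\#$ and a path of $C$ with equal traces. An observation of $G\parallel C$ determines their observations $(y,v)$. It is also determined by them, since the ticks in $y$ locate the letters of $C$ alone.

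The observation is therefore feasible exactly when $K_G(y)\cap K_C(v)\ne\varnothing$. If it is feasible, its estimate has label $N$ exactly when
$$M_G(y)\cap M_C(v)=\varnothing.\tag{5}$$
The same statements hold for $G'$.

Let $d\in\mathcal D(G\parallel C)$ arise from a feasible observation with symbols $w$ inserted. Insert $\iota$ after each letter involving $G$, after each $w$, and at the end. The observation then corresponds to a pair $(y,v)$ with $y$ as in Definition 3, and each $w$ stands directly before a tick. Choose $\sigma\in K_G(y)\cap K_C(v)$ ending in a tick, and let $z$ satisfy (4).

Then $(z,v)$ is a feasible observation of $G'\parallel C$ with the same visible events. Suppose that a $w$ precedes tick $j$, and let $v^j$ be the part of $v$ before that tick. By (5) and (4),
$$M_{G'}(z^j)\cap M_C(v^j)\subseteq M_G(y^j)\cap M_C(v^j)=\varnothing .$$
So $w$ can be executed after $z^j$. Only $\tau$ letters separate this point from tick $j$, and hence $d\in\mathcal D(G'\parallel C)$.

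($\Rightarrow$) Given $y$ and $\sigma$, put $L=\bigcup_jM_G(y^j)$. Let $C$ be an ordinary deterministic system in which $\#$ and a new event $e$ are local and observable. It can execute every string over $\Sigma\cup\{\#\}$. It is in a secret state exactly after the strings in $L$, and it has an $e$ self-loop exactly after $\sigma$. A finite $C$ exists because $L$ is regular.

In $G\parallel C$, every $y^j$ has an estimate with label $N$, and $ye$ is feasible. Let $a_j$ be the event of $y_j$, or the empty string if $y_j$ is empty or a $\tau$ letter. Then
$$a_1w\#\,a_2w\#\cdots a_kw\#\,e$$
belongs to $\mathcal D(G\parallel C)$, and hence to $\mathcal D(G'\parallel C)$.

Take a corresponding observation of $G'\parallel C$, cut it after its last tick, and split each segment at its $w$. This gives $z$ of the required form. Since $e$ can follow and $\sigma$ ends in a tick, $\sigma\in K_{G'}(z)$. The label $N$ after $z^j$ gives $M_{G'}(z^j)\subseteq L$. All these traces contain $j-1$ ticks, so they belong to $M_G(y^j)$. ∎

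### 5.2 Complexity

The lower bound rests on the following auxiliary lemma. It is proved by the usual nested counter technique (Stockmeyer 1974). See Haase and Piórkowski (2023) for related bounds.

**Lemma 3 (Three quantifiers over an automaton).** Let $\mathcal B$ be a nondeterministic finite automaton (NFA) over $\Delta_1\times\Delta_2\times\Delta_3$. It is 2-EXPSPACE-hard to decide whether
$$\forall\alpha\,\exists\beta\,\forall\gamma:\ \mathcal B\text{ accepts }(\alpha,\beta,\gamma),\tag{6}$$
where the three words have equal length.

*Proof:* Given Wang tiles, a seed tile and $n$ in unary, it is 2-EXPSPACE-complete to decide whether some rectangle of width $2^{2^n}$ can be tiled with white borders and the seed in the top left corner (Schwarzentruber 2019, Theorem 5).

Encode a rectangle as a word $\alpha$, row by row, with separators. A *cell* is a tile followed by blocks. A *block* consists of $n$ *index bits* and one *address bit*. The address bits of a cell give its column, and all numbers have their least significant bit first.

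A deterministic automaton of polynomial size checks the format and the seed, border and horizontal conditions. It also checks that the indices in a cell, and the addresses in a row, start with all zeros and are all ones exactly at the end. The remaining conditions concern all pairs of positions $p,q$.

1. If $p,q$ are corresponding index bits in consecutive blocks of a cell, they differ exactly when all earlier index bits in the block of $p$ are 1.
2. If $p,q$ are address bits in consecutive cells of a row, then either their blocks contain corresponding index bits $r,s$ that differ, or $p,q$ differ exactly when all earlier address bits in the cell of $p$ are 1.
3. If $p,q$ are tiles in consecutive rows, then either they match vertically, or their cells contain address bits $r,s$ that differ, while all corresponding index bits $i,j$ in the blocks of $r,s$ agree.

Conditions 1 and 2 make the indices and addresses count correctly. Condition 3 then enforces vertical matching. Since the three premises are mutually exclusive, the whole requirement has the form $\forall p,q\ \exists r,s\ \forall i,j:\psi$. Here $\psi$ is a fixed Boolean combination of properties that deterministic automata of polynomial size can check on the word with the six positions marked.

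Let $\beta$ mark $p,q$ and let $\gamma$ mark $r,s$. The automaton $\mathcal B$ accepts the empty word. It also accepts if $\beta$ places each of its marks once, and either $\gamma$ fails to do so or some guessed $i,j$ falsify $\psi$. Then (6) holds exactly when there is no tiling. Finally, 2-EXPSPACE is closed under complement. ∎

**Theorem 3 (Complexity of exact replacement).** Deciding $G\simeq_dG'$ for tagged transition systems is 2-EXPSPACE-complete.

*Proof: Upper bound.* For $p$ empty or a letter of $G$, define an NFA $G_p$ over $\Sigma$ with states $X\times\{0,1\}$. Both copies contain the unobservable transitions of $G$. Each $p$-transition leads from copy 0 to copy 1 and is labeled by its event, or by $\varepsilon$ in the case of $\tau$. If $p$ is empty, add $(x,0)\xrightarrow{\varepsilon}(x,1)$ for all $x$ instead.

Chain $G_{y_1},G_{y_2},\dots$ by ticks from $(x,1)$ to $(x,0)$, starting in $I\times\{0\}$. A trace $\pi$ with $j-1$ ticks reaches a possibly empty set $A(\pi)\subseteq X\times\{0,1\}$. It belongs to $M_G(y^j)$ exactly when $A(\pi)$ contains some $(x,1)$ with $x$ non-secret. Call such a set *good*. For a prefix $\bar z$ of $z$, put
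$$P(\bar z)=\{(x',A(\pi))\mid G'^{\#}\text{ reaches }x'\text{ with observation }\bar z\text{ and trace }\pi\}.$$
This is the estimate in the composition of $G'^{\#}$ with the determinized chain. It can therefore be updated one letter or tick at a time, given the relevant $y_j$. Inclusion $j$ in (4) holds exactly when $A$ is good for every $(x',A)\in P(z^j)$ with $x'$ non-secret. There are at most $2^{|X'|4^{|X|}}$ values of $P$.

Encode $(y,\sigma)$ by the sequence of labels other than $\varepsilon$ along a path of $G^\#$. These encodings are accepted by an NFA of polynomial size. A second NFA reads an encoding and does the following:

- It guesses each $y_j$ at the start of its segment and checks the guess against the input.
- It guesses a path of $G'^{\#}$ with trace $\sigma$ and updates $P$ along the observation of that path.
- It guesses the end of each $z_j$, tests the inclusion there, and allows only $\tau$ letters until the next tick.

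This NFA has doubly exponential size and accepts exactly when a suitable $z$ exists. Covering is thus an inclusion between two NFAs, which is decidable in space polynomial in their size.

*Lower bound.* Given $\mathcal B$, let the events in $\Delta_1\cup\{e\}$ be observable and those in $\Delta_2\times\Delta_3$ unobservable. The letters of $G'$ are $(a,b)$, for $a\in\Delta_1$ and $b\in\Delta_2$, together with $(e,1)$. The system is the disjoint union of two parts, each with an initial state.

- The first is one state with self-loops on all these letters and all unobservable events.
- The second repeatedly executes an arbitrary unobservable $(b,c)$, followed by a letter $(a,b)$ with the same $b$. Between rounds, $(e,1)$ leads to a state without outgoing transitions. This is the only non-secret state.

Construct $F$ in the same way, but with a fresh tag $0$ on every letter. Its second part simulates $\mathcal B$: a transition on $(a,b,c)$ becomes the event $(b,c)$ followed by $(a,0)$, and $(e,0)$ is enabled only in accepting states. Let $G$ be the disjoint union of $G'$ and $F$.

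If $y$ contains no letter of $F$, then $G$ and $G'$ have the same languages $K$ and $M$ on all prefixes of $y$. So $G$ covers $G'$, and these $y$ also satisfy Definition 3 in the other direction. Observations mixing letters of $F$ and $G'$ are infeasible.

It remains to consider $y$ with letters of $F$ only. The first part of $F$ makes every such $y$ feasible. There are no $\tau$ letters, so $z$ must be $y$ with new tags. The first part of $G'$ ensures that $\sigma\in K_{G'}(z)$ for every choice of tags.

The set $M_{G'}(z^j)$ is empty unless the events of $y^j$, ticks omitted, form $\alpha e$ with $\alpha\in\Delta_1^*$. At most one $\alpha$ arises from a given $y$. Let $\beta$ be the tags chosen for it. Then $M_{G'}(z^j)$ consists of the traces
$$(b_1,c_1)a_1\cdots(b_m,c_m)a_m\,e,$$
with $\gamma=c_1\cdots c_m$ arbitrary and with ticks inserted consistently with $y^j$. Such a trace lies in $M_G(y^j)$ exactly when $\mathcal B$ accepts $(\alpha,\beta,\gamma)$. Hence $G'$ covers $G$ exactly when (6) holds. ∎

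**Corollary 1 (Smallest replacement).** From $G$ one can compute a system $G'\simeq_dG$ with the fewest states. If it is used in place of $\mathcal A$ in (2), then the final system $R$ satisfies $\mathcal D(R)=\mathcal D((\parallel_iG_i)^H)$, and therefore gives the correct opacity verdict.

*Proof:* If two letters have the same event and the same transitions, deleting one changes the observers only in their tags. For each number of states, only finitely many candidates therefore remain, up to renaming. Test them by Theorem 3 in order of size. The induction in Theorem 1 applies to $\simeq_d$ by Lemma 1. ∎

## 6 Limits of exact abstraction

It is natural to ask for a decidable exact condition also for the equivalence used in Theorem 1, or for the weakest requirement $\simeq_o$. Neither exists.

**Theorem 4 (Undecidability).** For finite tagged transition systems with CSO labels, both (a) $G\simeq_vG'$ and (b) $G\simeq_oG'$ are undecidable.

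*Proof of (a):* No algorithm separates the deterministic Turing machines that accept the empty input from those that reject it. Given a machine with initial configuration $c_0$, write $c^+$ for the successor of a configuration $c$. As in reductions to Post's correspondence problem, let $J\subseteq\Delta^*\times\Delta^*$ consist of the pairs
$$(c_1\diamond\cdots c_k\diamond c\,\diamond,\ \ c_0\diamond c_1^+\diamond\cdots c_k^+\diamond),\qquad k\ge0,$$
where $c_1,\dots,c_k$ are non-halting and $c$ is accepting. A finite transducer recognizes $J$. We may assume that its transitions are labeled in $(\Delta\cup\{\varepsilon\})^2$ and that it has one initial state $q_0$ and one final state $q_f$.

If the machine accepts, $J$ contains a pair $(v,v)$. If it rejects with run $d_0,\dots,d_h$, let $m$ be the length of $d_0\diamond\cdots d_h\diamond$. Then the two words of each pair in $J$ differ after truncation to $m$ symbols. Otherwise the first word would begin with $d_0\diamond$, so the second would begin with $d_0\diamond d_1\diamond$, and so on. Eventually the rejecting $d_h$ would occur in the first word, which is impossible.

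*Construction.* The unobservable events are $\Delta\cup\{\rhd\}$, and the observable events are $a$ and $b$. No state is secret. An *idle* state has self-loops on all unobservable events. Fix an idle state $x_0$ and two further states $x_1,x_2$.

The *gadget* of a transducer has an idle start state $s$, idle states $(q,0)$, and states $(q,i)$ for $i=1,2$. It has the following $\tau$ letters of its own.

- *Start* leads from $s$ to $(q_0,0)$. It also leads from $s$ to an intermediate state, from which $\rhd$ leads to $(q_0,i)$.
- Each transducer transition $q\xrightarrow{(\alpha_1,\alpha_2)}q'$ has a letter leading from $(q,0)$ to $(q',0)$. It also leads from $(q,i)$ to an intermediate state, from which $\alpha_i$ leads to $(q',i)$.
- *Reset* leads from every $(q,0)$ to $s$.
- *Exit* leads from $(q_f,0)$ to $x_0$, and from $(q_f,i)$ to $x_1$.

The system $G'$ consists of a gadget for $J$ with start $s_1$, and a gadget for the identity relation with start $s_2$. The initial state is $s_1$. Add a $b$ self-loop at $s_1$, the transition $x_1\xrightarrow{a}x_2$, and a new $\tau$ letter from $x_0$ to $s_2$. The system $G$ has one more $\tau$ letter, from $s_1$ to $s_2$.

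Let the alphabet of $C$ contain $\Sigma$, and let $Y$ be a nonempty set of states of $C$, closed under unobservable transitions. Let $Y_v$ be the set reached from $Y$ by unobservable paths whose events in $\Sigma$ spell $\rhd v$. From $\{s_k\}\times Y$, a passage through gadget $k$ along an accepting transducer path for $(v_1,v_2)$ gives the estimate
$$W(v_1,v_2)=(\{x_0\}\times Y)\cup\big(\{x_1\}\times(Y_{v_1}\cup Y_{v_2})\big).$$
Because of the idle states, all estimates along the way project onto $Y$. They therefore have the same label.

*Accepting case.* Every letter that enters $s_1$ has $s_1$ as its only target, and no unobservable transition enters or leaves $s_1$ except self-loops. So an estimate involving $s_1$ has the form $\{s_1\}\times Y$.

Choose $(v,v)\in J$. In $\mathcal O(G'\parallel C)$, let $V$ be the estimate just before the exit of gadget 1 to $W(v,v)$. By reset, $V$ lies on a $\tau$-cycle with $\{s_1\}\times Y$. By gadget 2, $W(v,v)$ lies on a $\tau$-cycle with $\{s_2\}\times Y$. Thus
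$$\{s_1\}\times Y\ \sim\ V\xrightarrow{\tau}W(v,v)\ \sim\ \{s_2\}\times Y.$$
The observer $\mathcal O(G\parallel C)$ differs only by the additional transitions $\{s_1\}\times Y\xrightarrow{\tau}\{s_2\}\times Y$. Any state of $\mathcal O(G'\parallel C)$ bisimilar to such a source is bisimilar to $V$. It can match $V\xrightarrow{\tau}W(v,v)$, and hence also the additional transition. Bisimilarity on $\mathcal O(G'\parallel C)$ therefore yields a visible bisimulation between the two observers, and $G\simeq_vG'$.

*Rejecting case.* Let the states of $C$ be the words over $\Delta$ of length at most $m$, none secret, with the empty word initial. The event $\rhd$ resets the word. An event in $\Delta$ is appended if there is room, and otherwise ignored. Each state $v$ has self-loops on $a$, $b$ and a local observable event $t_v$. Let $Y$ be the set of all states.

Suppose that the two observers are bisimilar, and consider the additional transition out of the initial estimate. The event $b$ can follow $\tau$ transitions from its source, but not from its target. A matching path must therefore end with the exit of gadget 1. Hence $\{s_2\}\times Y\sim W(v_1,v_2)$ for some $(v_1,v_2)\in J$.

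After $a$ from $W(v_1,v_2)$, two different events $t_v$ are enabled, since the truncations of $v_1$ and $v_2$ differ. After $\tau$ transitions and $a$ from $\{s_2\}\times Y$, only one is enabled, and no $\tau$ is possible. This contradiction shows that $G\not\simeq_vG'$.

*Proof of (b):* Take a deterministic Turing machine that either halts on the empty input or visits every cell of its one-way infinite tape. Adding a step counter shows that halting is undecidable for such machines. Write configurations on any finite number of cells as words over $\Delta$. A configuration *overflows* if its next step leaves these cells.

Let the events in $\Delta$ be unobservable, and let $a,e$ be observable. The system $G'$ has two disjoint threads, each with an initial state. In each round, thread $i$ executes some $\alpha_i\in\Delta$ and then a letter $(a,(\alpha_1,\alpha_2))$, with the other component arbitrary. Both threads run a finite automaton on the tags, which spell a pair $(c_1,c_2)$. Between rounds the following letters lead to states without outgoing transitions.

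- If $c_2=c_1^+$, then $(e,\mathrm{step})$ takes thread 1 to a secret state and thread 2 to a non-secret state.
- If $c_1$ overflows, then $(e,\mathrm{over})$ takes thread 1 to a secret state.

All other states are non-secret. In $G$, an additional letter $(e,\mathrm{init})$ takes thread 1 to a secret state if $c_1$ is an initial configuration with a blank tape. Let $\hat c$ be $c$ with $a$ inserted after every symbol and $e$ at the end.

Suppose that the machine does not halt. Observations without $(e,\mathrm{init})$ have the same estimates in $G\parallel C$ and $G'\parallel C$. It suffices to show that $(e,\mathrm{init})$ cannot occur when $G'\parallel C$ is opaque. Assume that it occurs, and let $v$ be the observation of $C$. Call $c$ *possible* if $C$ has a path with observation $v$ whose events in $\Sigma$ spell $\hat c$. Then an initial configuration is possible.

If $c$ is possible and $c^+$ fits on the same cells, then $v$ with the tags $(c,c^+)$ and step is feasible. Opacity requires thread 2 to occur in its estimate, so $c^+$ is possible. Eventually an overflowing configuration is possible. The letter $(e,\mathrm{over})$ then gives an estimate with label $N$ in $G'\parallel C$, a contradiction. Thus $G\simeq_oG'$.

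Suppose instead that the machine halts, with run $d_0,\dots,d_h$ on a fixed sufficient number of cells. Let $C$ have no secret states and execute exactly the prefixes of $\hat d_0,\dots,\hat d_h$. In $G'\parallel C$, the letter $(e,\mathrm{over})$ never occurs, and thread 2 accompanies thread 1 on every $(e,\mathrm{step})$. This system is opaque, whereas $(e,\mathrm{init})$ discloses the secret in $G\parallel C$. ∎

Theorems 3 and 4 also show that both implications from $\simeq_v$ to $\simeq_d$ to $\simeq_o$ are strict.

## 7 Conclusions

Observer generation and abstraction can be alternated for all finite modular systems, however the unobservable events are shared. Tags preserve what the intruder learns from hidden events, and the cluster abstraction reduces the tagged systems in polynomial time while preserving visible bisimilarity of the final observer. For opacity, covering describes exactly the replacements that preserve disclosure languages, while exactness for visible bisimilarity or for the verdict alone is undecidable.

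Partial observer generation may still be exponential. The size of the cluster abstraction also depends on the numbering of the states, and the method has not been evaluated experimentally. The exact results were proved for opacity only, and their counterparts for anonymity remain open.

## References

Alur R, Černý P, Zdancewic S (2006) Preserving secrecy under refinement. ICALP.

Baumann C, Dam M, Guanciale R, Nemati H (2021) On compositional information flow aware refinement. IEEE CSF.

Flordal H, Malik R (2009) Compositional verification in supervisory control. SIAM J Control Optim 48.

van Glabbeek RJ, Weijland WP (1996) Branching time and abstraction in bisimulation semantics. J ACM 43.

Graf S, Steffen B, Lüttgen G (1996) Compositional minimisation of finite state systems using interface specifications. Formal Aspects Comput 8.

Groote JF, Vaandrager F (1990) An efficient algorithm for branching bisimulation and stuttering equivalence. ICALP.

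Haase C, Piórkowski R (2023) Universal quantification makes automatic structures hard to decide. arXiv:2306.10432.

Jiang S, Huang Z, Chandra V, Kumar R (2001) A polynomial algorithm for testing diagnosability of discrete-event systems. IEEE Trans Autom Control 46.

Lennartson B, Noori-Hosseini M (2018) Visible bisimulation equivalence: a unified abstraction for temporal logic verification. WODES.

Lennartson B, Noori-Hosseini M, Hadjicostis CN (2022) State-labeled safety analysis of modular observers for opacity verification. IEEE Control Syst Lett 6.

Malik R, Mohajerani S, Fabian M (2023) A survey on compositional algorithms for verification and synthesis in supervisory control. Discrete Event Dyn Syst 33:279–340.

Malik R, Streader D, Reeves S (2004) Fair testing revisited: a process-algebraic characterisation of conflicts. ATVA.

Masopust T, Yin X (2019) Complexity of detectability, opacity and A-diagnosability for modular discrete event systems. Automatica 101. arXiv:1710.02877.

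Mohajerani S, Lafortune S (2020) Transforming opacity verification to nonblocking verification in modular systems. IEEE Trans Autom Control 65. arXiv:1904.06242.

Mohajerani S, Malik R, Fabian M (2014) A framework for compositional synthesis of modular nonblocking supervisors. IEEE Trans Autom Control 59.

Morgan C (2009) The Shadow Knows: refinement and security in sequential programs. Sci Comput Program 74.

Noori-Hosseini M, Lennartson B, Hadjicostis CN (2018) Incremental observer reduction applied to opacity verification and synthesis. arXiv:1812.08083.

Saboori A, Hadjicostis CN (2007) Notions of security and opacity in discrete event systems. IEEE CDC.

Schwarzentruber F (2019) The complexity of tiling problems. arXiv:1907.00102.

Stockmeyer LJ (1974) The complexity of decision problems in automata theory and logic. PhD thesis, MIT.

Wu YC, Sankararaman KA, Lafortune S (2014) Ensuring privacy in location-based services: an approach based on opacity enforcement. WODES.
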